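\documentclass[aps,amssymb,amsmath,prl,onecolumn]{revtex4-1}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\statement}[2]{\medskip\noindent\textbf{#1.} {\itshape #2}\medskip}

\begin{document}
\title{A sharp quorum bound for bursting in periodic metric networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In stochastic quorum percolation a neuron fires when its active inputs and its noise shots add up to a quorum $m$. Metric networks are expected to burst by nucleation whenever the number $K$ of inputs exceeds $2m$. We determine how far this holds for $m\ge2$ and directed links of bounded length. In a spatially periodic network in $d$ dimensions, with an arbitrary unit cell, any positive noise leads to a burst if every neuron has more than $(d+1)(m-1)$ inputs. This is optimal: for every smaller $K\ge m$, some periodic network stays quiet under weak noise. The burst need not come from a self-sustaining nucleus. For every $K\ge2$ we construct a periodic network on the line in which every finite active region dies out in the absence of noise, and in which the time to activate a given neuron is superpolynomial in the inverse noise strength. Finally, periodicity cannot be dropped in two dimensions: for every $K\ge m$, a hierarchical feed-forward network stays quiet under weak noise.
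\end{abstract}

\maketitle

Bursts in a neuronal culture start in small regions and travel outwards as fronts~\cite{Orlandi13}. Orlandi and Casademunt described this with stochastic quorum percolation (SQP), in which a neuron needs a quorum of $m$ inputs or noise shots in order to fire~\cite{OC}. On a random graph with $K$ inputs per neuron, their mean-field theory has a state of low activity that survives up to a positive noise level. Their simulated metric networks burst at weaker noise. The explanation offered is that a finite region ignites first, and then invades a system of any size provided that $K/2>m$.

This criterion goes back to Tlusty and Eckmann, who observed for isotropic random wiring that a neuron next to a large active region draws about half of its inputs from it~\cite{TE}. Real axons are directional, and the criterion mentions only $K$ and $m$. It is therefore natural to ask what is the best condition on these two numbers that forces a metric network to burst. Here we find it for the class of all periodic networks in $d$ dimensions. The condition is
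\begin{equation}
K>(d+1)(m-1),\label{eq:main}
\end{equation}
so that $K/2$ has to be replaced, in essence, by $K/3$ in the plane and by $K/4$ in space. Two constructions then mark the limits of the result. No ratio $K/m$ guarantees a nucleus that survives without noise, and without periodicity no ratio guarantees a burst in the plane.

The closest earlier work is Toom's theorem on monotone binary automata with a single type of cell~\cite{Toom80,SST}. Call a set of inputs a \emph{zero set} if its silence forces the cell to be silent. Suppose that cells are also activated independently with probability $\varepsilon$ at each step. The theorem says that the activity reached from the silent state tends to zero with $\varepsilon$, uniformly in time, exactly when the convex hulls of the zero sets have no common point. Otherwise some finite active set survives forever without noise. The theorem has recently been applied to asymmetric majority votes~\cite{Paj}. For one neuron per unit cell, Eq.~\eqref{eq:main} follows from it and Helly's theorem, as in Rado's proof of the centerpoint theorem~\cite{Rado}.

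Our contribution concerns general unit cells, where that argument breaks down. Once a cell has more than two states, an automaton may erase all finite sets and still be unstable~\cite{Toom76}. G\'acs and T\"orm\"a characterized stability in one dimension for linearly ordered states, by showing how noise repairs the boundary of an active region~\cite{GT}. The states of a unit cell are only partially ordered, and we need all dimensions. We shall use noise in a similar spirit, within a game played backwards in time.

A \emph{metric network} in dimension $d$ has neurons $i=(z,\theta)\in\Z^d\times\Theta$, where $\Theta$ is a finite set of \emph{types}. Its links are directed, not repeated, and of bounded length. It is \emph{periodic} if the links are invariant under translations of $z$. The unit cell $\Theta$ can be arbitrarily large and disordered. The SQP dynamics is
\begin{equation}
S_i(t+1)=1\quad\Longleftrightarrow\quad \sum_{j\to i}S_j(t)+\xi_i(t+1)\ge m,
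\end{equation}
where $S_i\in\{0,1\}$ and the numbers of shots $\xi_i(t)$ are independent Poisson variables of mean $x$. It is monotone in the initial state and in the shots. Unless stated otherwise, all neurons are silent at $t=0$. The network has a \emph{quiet phase} if $\sup_{i,t}\Pr(S_i(t)=1)\to0$ as $x\to0$. The positive constants $C,c$ may change from line to line.

\statement{Theorem 1}{Let $d\ge1$ and $m\ge2$.

(a) Suppose that every neuron of a periodic network in dimension $d$ has more than $(d+1)(m-1)$ inputs. Then for every $x>0$ there are $C,c>0$, depending on the network and on $x$, such that
\[
\Pr(S_i(t)=0)\le Ce^{-ct}\qquad\text{for all $i$ and $t$.}
\]

(b) If $m\le K\le(d+1)(m-1)$, some periodic network in dimension $d$ with all in- and out-degrees equal to $K$ has a quiet phase.}

For finite systems, wrap a fixed periodic network on a torus of $L^d$ cells and let $L$ grow. Up to times of order $L$, the law of a given neuron is the same as in the infinite network. In case (a), all neurons are therefore active at time $C\log L$ with probability at least $1/2$. Repeating the attempt, by monotonicity, gives a mean bursting time $O(\log L)$ at every fixed $x>0$. In case (b), for small $x$, the mean bursting time is at least of order $L$.

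We start with (b), which is a direct application of Toom's theorem. Let $a_1,\dots,a_d$ be the unit vectors and let $a_0=-a_1-\dots-a_d$. Write $K=n_0+\dots+n_d$ with $0\le n_r\le m-1$. Put one neuron at each $z$, with inputs $z+ja_r$ for $0\le r\le d$ and $1\le j\le n_r$. Its dendritic tree is a star with up to $d+1$ arms, none of which can meet the quorum alone.

Let $f_r$ be the linear function with $f_r(a_s)=1$ for $s\ne r$. Then $f_r(a_r)=-d$, so $\sum_r f_r=0$. The offsets outside arm $r$ form a zero set contained in $\{f_r\ge1\}$, and these $d+1$ half-spaces have no common point. SQP is dominated by the process in which every neuron that receives a shot fires. Toom's theorem with $\varepsilon=1-e^{-x}$ now proves (b).

At weak noise no finite region can ignite this network. Indeed, the event that every neuron is eventually active forever is translation invariant, so its probability is $0$ or $1$, and the quiet phase excludes $1$. Any finite set is activated at $t=1$ with positive probability, so the event also has probability $0$ from every finite initial set. For the quorum $m=15$ used in Ref.~\cite{OC}, this gives two-dimensional counterexamples to the criterion $K/2>m$ for all $31\le K\le42$.

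For (a) we represent the dynamics as a game, a device known for other probabilistic automata~\cite{HMM}. A \emph{rule} assigns to each $\theta\in\Theta$ a finite, possibly empty, family of \emph{options}. Each option is a finite nonempty subset of $\Z^d\times\Theta$. A token occupies a position $(z,\theta,n)$, where $n\ge0$ is called the depth. Positions are \emph{marked} independently with probability $p>0$. Two players, Silencer and Igniter, see all the marks. Igniter wins as soon as the token is on a marked position or on a type with no options. Otherwise Silencer chooses an option $Z$ of $\theta$, Igniter chooses $(y,\theta')\in Z$, and the token moves to $(z+y,\theta',n+1)$.

A position is \emph{$n$-safe} if Silencer can ensure that $n$ moves are completed from it. This depends only on the marks at $n$ consecutive depths, starting with its own. Let $q(n)$ be the largest probability, over all positions, of being $n$-safe. It is nonincreasing in $n$. The rule \emph{ignites} if $q(n)$ decays exponentially for every $p>0$.

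For a network, take as options the sets consisting of all but $m-1$ inputs of a neuron. Let depth $n$ stand for time $t-n$, and mark the positions that receive at least $m$ shots. A neuron that is silent at a positive time is unmarked, and one of its options was entirely silent one step earlier. By induction,
\begin{equation}
\Pr(S_i(t)=0)\le q(t).\label{eq:game}
\end{equation}
Under the hypothesis of (a), any $d+1$ options of the same type have a common element, because together they omit at most $(d+1)(m-1)$ inputs.

We will lower the effective dimension during the proof. Say that a rule has \emph{rank at most $r$} if there are a subspace $E\subset\R^d$ of dimension at most $r$, a vector $v\in\R^d$ and a map $H:\Theta\to\R^d$ such that every move satisfies
\begin{equation}
\delta:=y+H(\theta')-H(\theta)-v\in E.
\end{equation}
The \emph{step} $\delta$ is the increment of the coordinate $X(z,\theta,n)=z+H(\theta)-nv$. Every rule has rank at most $d$. By Eq.~\eqref{eq:game}, Theorem~1(a) therefore follows from the next statement.

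\statement{Proposition}{Let $r\ge0$. A rule of rank at most $r$ ignites if any $r+1$ options of the same type, repetitions allowed, have a common element.}

We first record a standard block estimate. Fix $R$ at least as large as all the offsets $|y|_\infty$ of the rule. A \emph{path} is any sequence of positions of consecutive depths along which $z$ changes by at most $R$ in each coordinate at each step.

\statement{Lemma}{Suppose that $\liminf_{n}n^{2d}q(n)=0$. Then there is an $n$ with the following property. For every $k\ge1$ and every starting position, with probability at least $1-2^{-k}$, on every path from that position at least half of the $k$ positions reached after $0,n,\dots,(k-1)n$ steps fail to be $n$-safe. In particular, $q(kn)\le2^{-k}$.}

To see this, note that there are at most $M^k$ such sequences of $k$ positions, where $M=|\Theta|(2Rn+1)^d$. For each sequence the $k$ safety events involve disjoint depths and are independent. The probability of failure is thus at most $(2M\sqrt{q(n)})^k$, which is at most $2^{-k}$ for a suitable $n$. If Silencer follows a strategy that guarantees $kn$ moves, all $k$ positions are $n$-safe. This gives the last assertion.

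We prove the Proposition by induction on $r+|\Theta|$, in four steps. When $r=0$ and $|\Theta|=1$ the argument makes no use of the induction hypothesis. We say that an event holds \emph{with high probability} if it fails with probability at most $Ce^{-cT}$, uniformly in the starting position.

\emph{Step 1: Igniter can select the type.} We claim that for each $\theta_*\in\Theta$, with high probability, Igniter can within $T$ moves either win or bring the token to type $\theta_*$. This is trivial if the token starts at that type. Otherwise, delete $\theta_*$ and every option that mentions it. The smaller rule satisfies the hypotheses of the Proposition, so it ignites. Igniter follows his winning strategy for it until Silencer chooses a deleted option, and then he moves to $\theta_*$.

If some type has no options, this already proves the Proposition. We assume from now on that every type has an option.

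\emph{Step 2: a common velocity.} A \emph{policy} $\sigma$ selects one option $\sigma(\theta)$ for each type. It defines a finite directed multigraph $G_\sigma$ on $\Theta$, whose edges are the moves in the selected options. Let $P_\sigma\subset E$ be the convex hull of the mean steps of its simple cycles.

Any $r+1$ policies share an outgoing edge at every type. They therefore share a cycle, and their polytopes $P_\sigma$ have a common point. By Helly's theorem in $E$, the polytope
\begin{equation}
V=\bigcap_\sigma P_\sigma
\end{equation}
is nonempty. Choose a point in its relative interior and add it to $v$. All steps remain in $E$, and now $0$ lies in the relative interior of $V$. Fix $D\ge1$ such that $|\delta|\le D$ for all moves.

\emph{Step 3: Igniter can steer.} We claim that there is $\eta\in(0,1]$ with the following property. For each unit vector $u\in E$, with high probability uniformly in $u$, Igniter can either win within $T$ moves or make the total displacement $Y$ of $X$ over $T$ moves satisfy
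\begin{equation}
u\cdot Y\le-\eta T.\label{eq:steer}
\end{equation}
It suffices to prove this for a fixed $u$, with constants depending on $u$. Indeed, $|Y|\le DT$, so the same strategy works with $\eta/2$ for all directions within $\eta/(2D)$ of $u$, and finitely many such neighborhoods cover the sphere. We may also take $T$ large. There are two cases.

Suppose first that $u\cdot w=-2\eta<0$ for some $w\in V$. Ignore the marks, and let Silencer maximize and Igniter minimize the long-run average of $u\cdot\delta$. This is a mean-payoff game on a finite graph. In such a game every vertex has a value, and each player has a memoryless strategy that is optimal from all vertices at once~\cite{EM,GKK}.

Let $\sigma$ be an optimal policy for Silencer. Since $w\in P_\sigma$, some cycle of $G_\sigma$ has mean payoff at most $-2\eta$. The value at a type $\theta_*$ on this cycle is then at most $-2\eta$. Under Igniter's optimal memoryless strategy, every cycle reachable from $\theta_*$ has mean payoff at most $-2\eta$, since Silencer could repeat it forever. Removing cycles from a play shows that $n$ moves from $\theta_*$ have total payoff at most $-2\eta n+C$. Igniter first uses Step~1 to win or reach $\theta_*$ within $\alpha T$ moves, and then follows this strategy. Unless he wins,
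\[
u\cdot Y\le D\alpha T-2\eta(1-\alpha)T+C,
\]
which gives Eq.~\eqref{eq:steer} for a small fixed $\alpha>0$.

Suppose instead that $u\cdot w\ge0$ throughout $V$. Since $0$ is in the relative interior, $u\cdot w=0$ throughout $V$. Progress will now come from a problem of lower dimension, as in the growth of a face in bootstrap percolation~\cite{Sch}.

Write each $P_\sigma$ as a finite intersection of half-spaces $\{w\in E:u'\cdot w\ge b\}$ with $u'\in E$. Together these define $V$, and $0$ minimizes $-u\cdot w$ on $V$. By Farkas' lemma, $-u$ is a nonnegative combination of the normals $u'$ that have $b=0$. By Carath\'eodory's theorem for cones, linearly independent normals suffice. After rescaling them,
\begin{equation}
-u=u_1+\dots+u_s,\qquad 1\le s\le r,\label{eq:farkas}
\end{equation}
where the $u_j\in E$ are linearly independent, and for each $j$ there is a policy $\sigma_j$ with $u_j\cdot w\ge0$ on $P_{\sigma_j}$.

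With weights $u_j\cdot\delta$, the graph $G_{\sigma_j}$ has no negative cycle. Let $h_j(\theta)$ be the least weight of a finite, possibly empty, walk from $\theta$ in this graph. On each of its edges,
\begin{equation}
g_j:=u_j\cdot\delta+h_j(\theta')-h_j(\theta)\ge0.\label{eq:gain}
\end{equation}
Igniter will always answer an option $Z$ of $\theta$ with a move in
\[
Z^*=Z\cap\sigma_1(\theta)\cap\dots\cap\sigma_s(\theta),
\]
which is nonempty because $s+1\le r+1$. All the $g_j$ are then nonnegative. Call such a move \emph{neutral} if they all vanish. Every other such move has $\sum_j g_j\ge\gamma$, for some fixed $\gamma>0$.

Define the \emph{flat rule} on $\Theta$ by taking as options those sets $Z^*$ that contain only neutral moves. Any $r-s+1$ of its options of the same type intersect, since their intersection is that of $r+1$ original options. To bound its rank, use linear independence to choose $H'(\theta)\in E$ with $u_j\cdot H'(\theta)=h_j(\theta)$ for all $j$. With $H+H'$ in place of $H$, every neutral step lies in $E$ and is orthogonal to $u_1,\dots,u_s$. The flat rule thus has rank at most $r-s$, and it ignites by induction.

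From a position that is not $n$-safe for the flat rule, Igniter can within $n$ moves either win or make a move that is not neutral. He follows his winning strategy for the flat rule until Silencer offers a set $Z^*$ containing such a move, and then takes that move. Now apply the Lemma to the flat rule, with the range $R$ of the original rule and $k=\lfloor T/n\rfloor$. With high probability, Igniter either wins or makes at least $k/2$ moves that are not neutral. In the latter case, summing Eq.~\eqref{eq:gain} over $j$ and over the $T$ moves, and using Eq.~\eqref{eq:farkas}, gives
\[
-u\cdot Y\ge\gamma k/2-C.
\]
This proves Eq.~\eqref{eq:steer} in the second case.

\emph{Step 4: Igniter reaches a mark.} Start at depth $0$ and add a constant to $H$ so that $X=0$ there. Then $X\in E$ throughout the play. Put $A=D+D^2/\eta$. Let $B(n,T)$ be the set of positions of depth $n$ with $X\in E$ and $|X|\le AT$. It has at most $CT^d$ elements, uniformly in $n$.

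Let $W(n,T)$ be the event that, from every position in $B(n,T+1)$, Igniter can in $T$ moves either win or reach $B(n+T,T)$. It depends only on depths $n,\dots,n+T-1$. If $|X|\le(A-D)T$, any play will do. Otherwise $|X|>D^2T/\eta$, and Step~3 with $u=X/|X|$ gives
\[
|X+Y|^2\le|X|^2-2\eta T|X|+D^2T^2\le|X|^2-\eta T|X|\le\big(|X|-\eta T/2\big)^2.
\]
Hence $|X+Y|\le A(T+1)-\eta T/2\le AT$ when $T\ge2A/\eta$. For such $T$, a union bound shows that $W(n,T)$ fails with probability at most $\varepsilon_T=CT^de^{-cT}$. Fix an integer $T_0\ge\max(2,2A/\eta)$ with $\sum_{T\ge T_0}\varepsilon_T\le1/2$.

For $T\ge T_0$, say that there is a \emph{funnel} at depth $n$ if two things happen. First, the consecutive events $W(n,T)$, $W(n+T,T-1)$, and so on down to second argument $T_0$, all occur. They lead to the depth
\[
n'=n+T+(T-1)+\dots+T_0<n+T^2.
\]
Second, every position of $B(n',T_0)$ is marked. Given a funnel, Igniter wins from all of $B(n,T+1)$. The two requirements are independent and $B(n',T_0)$ has bounded size. A funnel therefore has probability at least some $p_*>0$ that depends on neither $n$ nor $T$.

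Funnels at the depths $0,T^2,\dots,(T-1)T^2$ are independent. If the events $W(jT,T)$ occur for all $0\le j<T^2$, Igniter can keep the token in the sets $B(jT,T)$ until he wins or meets the first of these funnels. Consequently,
\begin{equation}
q(T^3)\le(1-p_*)^T+T^2\varepsilon_T.
\end{equation}
This decays faster than any power of $T$, so the Lemma makes $q$ decay exponentially. The Proposition and Theorem~1 are proved.

The proof used noise not only to create a seed, in Step~4, but also to move its boundary, in Steps~1 and~3. The nucleation picture suggests that the second use should be unnecessary when $K/m$ is large. The next example shows that it is necessary at every ratio.

\statement{Theorem 2}{For every $K\ge2$ there is a strongly connected periodic network on the line, with all in- and out-degrees equal to $K$, such that the following hold for every $m\ge2$.

(a) If $x=0$ and the initial activity lies in $|z|\le\rho$, where $\rho\ge1$, then all neurons are silent at all times $t>2^{K^2}\rho+1$.

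(b) There is $c=c(K)>0$ such that, for all sufficiently small $x>0$ and from the silent state,
\[
\Pr(S_i(t)=1)\le\sqrt x\qquad\text{for all $i$ and all }t\le\exp\big[c\log^2(1/x)\big].
\]}

The types are the corners of a hypercube, and each carries activity at its own velocity. Let $\Theta=\{0,\dots,2^K-1\}$ and $v(\theta)=\theta-2^{K-1}$. Write $\theta^{a}$ for $\theta$ with its binary digit of weight $2^a$ flipped. The inputs of $(z,\theta)$ are
\begin{equation}
\big(z-v(\theta),\,\theta^{a}\big),\qquad a=0,\dots,K-1.\label{eq:cube}
\end{equation}
Both degrees equal $K$, and every type can be reached from every other. For even $\theta$, flipping the lowest digit twice returns to $\theta$ with displacement $2\theta+1-2^K$. This takes the values $1$ and $-3$, so the network is strongly connected. By monotonicity it is enough to treat $m=2$.

For $0\le j\le K$, let $J_j(\theta)$ be the smallest real interval containing the velocities of all types that agree with $\theta$ in the digits $a\ge j$. Flipping a digit $a<j$ leaves $J_j(\theta)$ unchanged. Flipping digit $j$ replaces it with an interval at distance $1$ from it. Put $\rho_j=2^{(K+1)(K-j)}\rho$. We show by induction that a neuron $(z,\theta)$ active at time $t$ satisfies
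\begin{equation}
\dist\big(z,\,tJ_j(\theta)\big)\le\rho_j\qquad\text{for }0\le j\le K.\label{eq:cones}
\end{equation}

This holds at $t=0$. Suppose that $(z,\theta)$ is active at time $t+1$, and put $z'=z-v(\theta)$. Two inputs $(z',\theta^a)$ and $(z',\theta^b)$, with $a<b$, were active at time $t$. The first gives $\dist(z',tJ_j(\theta))\le\rho_j$ for every $j>a$, and in particular for $j=b$. The second gives $\dist(z',tJ_b(\theta^b))\le\rho_b$. The intervals $tJ_b(\theta)$ and $tJ_b(\theta^b)$ are at distance $t$, so
\begin{equation}
t\le2\rho_b\le2\rho_{a+1}.\label{eq:early}
\end{equation}
For $j\le a$ we use that $J_K$ contains $J_j(\theta)$ and has length $2^K-1$:
\[
\dist\big(z',tJ_j(\theta)\big)\le\rho_K+(2^K-1)t\le2^{K+1}\rho_{a+1}=\rho_a\le\rho_j.
\]
Finally, $tJ_j(\theta)+v(\theta)\subset(t+1)J_j(\theta)$, which gives Eq.~\eqref{eq:cones} at time $t+1$. By Eq.~\eqref{eq:early}, activity at time $t+1$ requires $t\le2\rho_1=2^{K^2}\rho$. This proves (a).

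For (b) we group the noise into clusters, as is usual for fault-tolerant memories~\cite{GR,BH}. Call a space-time site \emph{forced} if it receives a shot, which has probability at most $x$, and let all forced sites fire. Distances are taken in the maximum norm on $(z,t)$. By (a) and the bounded length of the links, there is $\Lambda=\Lambda(K)$ with the following property. The activity caused by a finite set $F$ of forced sites, and every site receiving input from that activity, lie within distance $\Lambda(1+\diam F)$ of $F$. Call this neighborhood the \emph{zone} of $F$. If several sets have disjoint zones, no site receives input from two of them, so their joint activity is the union of their separate activities.

Consider the forced sites among the $O(t^2)$ sites that can influence $S_i(t)$. Start from singletons, and merge two clusters at a time for as long as two zones meet. Put $\beta=2(1+\Lambda)$. Every cluster satisfies $1+\diam F\le\beta^{|F|}$, by induction, because $(1+\Lambda)(\beta^a+\beta^b)\le\beta^{a+b}$ for $a,b\ge1$.

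Let $\ell=x^{-1/8}$ and $k=\lfloor\log\ell/(2\log\beta)\rfloor$. If some cluster reaches size at least $k$, the first to do so has size below $2k$ and hence diameter below $\ell$. This has probability at most $Ct^2(C\ell^2x)^k$. If no cluster does, $S_i(t)=1$ requires a forced site within distance $\Lambda\ell$, which has probability at most $C\ell^2x$. For small $x$ we obtain
\begin{equation}
\Pr(S_i(t)=1)\le Cx^{3/4}+Ct^2x^{k/2}.
\end{equation}
Since $k$ is of order $\log(1/x)$, this proves (b).

For $K>2(m-1)$, the network \eqref{eq:cube} thus bursts at every noise level, by Theorem~1, although it has no self-sustaining finite region. This cannot happen with one neuron per cell. There, a network without a quiet phase has a finite set that never dies, and waiting for a suitable translate of it activates a given neuron in a time polynomial in $1/x$~\cite{Toom80,GT}. Theorem~2(b) shows that Theorem~1 cannot be improved to a polynomial bound of this kind.

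It remains to ask whether bounded density and bounded link length would suffice without periodicity. They do not. The construction adapts von Neumann's redundant circuits~\cite{vN} and Cirel'son's hierarchical memory~\cite{Cir} to gates that tolerate only one active input out of $K$.

\statement{Theorem 3}{For every $K\ge m\ge2$ there is a feed-forward metric network in two dimensions, not required to be periodic, with all in-degrees equal to $K$, such that $\Pr(S_i(t)=1)\le Cx$ for all $i$, $t$ and $x$. The constant $C$ depends only on $K$.}

Put $Q=K(K+2)$ and $R=2Q$. A \emph{circuit} is a finite sequence of layers, each a copy of $\Z$. Outside the initial layer, each cell $b$ has a list of $K$ \emph{entries} $b+o_1,\dots,b+o_K$ in the preceding layer. The offsets depend on the cell, may repeat, and satisfy $|o_i|\le R$. Cells are faulty independently with probability $\varepsilon$. A cell is \emph{on} if it is faulty or if at least two of its entries, counted with multiplicity, are on. A cell whose entries all coincide \emph{relays} that entry.

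We refine a circuit as follows. Each cell becomes a block of $Q$ consecutive cells, called registers and labeled $(a,j)$, with $a\in\{+,-,1,\dots,K\}$ and $1\le j\le K$. Each noninitial layer becomes $R$ relay layers followed by two gate layers.
\begin{itemize}
\item In the relay layers, register $(\pm,j)$ of block $b$ relays register $(\pm,j)$ of block $b\pm1$. For $1\le i\le K$, register $(i,j)$ relays itself, except in the $|o_i|$-th relay layer, where it relays $(\pm,j)$ of block $b\pm1$, with the sign of $o_i$. After $R$ layers it descends from a register with second index $j$ in block $b+o_i$.
\item In the first gate layer, register $(i,j)$ has entries $(i,1),\dots,(i,K)$ in its own block. The registers $(\pm,j)$ have the same entries as $(1,j)$.
\item In the second gate layer, every register $(a,j)$ has entries $(1,j),\dots,(K,j)$ in its own block.
\end{itemize}
All links join equal or adjacent blocks, so the result is again a circuit.

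\emph{Track $j$} of an original cell consists of the registers with second index $j$ in its two gate layers, together with their descendants in the next $R$ relay layers. For an initial cell, its initial block takes the place of the gate layers. The tracks partition the refined circuit, and each has at most $M$ cells, for some $M=M(K)\ge K$. A track is \emph{hot} if one of its cells outside the first gate layer is on. An original cell is \emph{bad} if at least two of its tracks are hot.

If entry $i$ of a cell is not bad, at most one of the registers $(i,1),\dots,(i,K)$ is on in the last relay layer, since they belong to different tracks of that entry. It follows that a track without faults is not hot if at most one entry is bad, and is entirely off if no entry is bad. A bad cell therefore has two bad entries or two tracks containing a fault. The latter events are independent for different cells and have probability at most $(KM\varepsilon)^2$. So the bad cells are dominated by the cells that are on in the original circuit with this fault probability.

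Start from any circuit with two layers. Let $\pi_n(\varepsilon)$ be the supremum over cells of the probability of being on after $n$ refinements. We have shown that
\begin{equation}
\pi_n(\varepsilon)\le M\varepsilon+K\pi_{n-1}\big((KM\varepsilon)^2\big),
\end{equation}
and clearly $\pi_0(\varepsilon)\le(K+1)\varepsilon$. By induction, $\pi_n(\varepsilon)\le2M\varepsilon$ for all $n$ whenever $\varepsilon\le1/(2K^3M^2)$.

The number of layers tends to infinity with $n$, and a cell has only finitely many possible lists. Centering the circuits on their middle layers and passing to a subsequence, we obtain limiting lists at all sites of $\Z^2$. Every finite backward cone of the limit occurs in one of the finite circuits. Switching off the base of the cone can only lower the probability that its tip is on.

Finally, place $K$ neurons at each site. As the $i$-th input of each of them, take the $i$-th neuron at the $i$-th entry of the site. These $K$ inputs are distinct. Declare a site faulty at a given time if one of its neurons receives a shot, which has probability at most $Kx$. Since $m\ge2$, a site with an active neuron is faulty or has two entries that had active neurons one step earlier. Comparison with the backward cone of depth $t$ gives $\Pr(S_i(t)=1)\le2MKx$ for small $x$. Enlarging the constant covers all $x$ and proves Theorem~3.

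Together, the three results separate two statements that the nucleation picture treats as one: that a metric network bursts at arbitrarily weak noise, and that a large enough active region spreads by itself. For periodic networks, Eq.~\eqref{eq:main} is the exact degree condition that guarantees the first, and no degree condition guarantees the second.

Our examples are designed networks, and they do not contradict the estimate of Ref.~\cite{TE} for isotropic random wiring. A sample simulated with periodic boundary conditions unrolls to a periodic network, but the constants in Theorem~1 depend on its unit cell. The theorem therefore does not cover an infinite network grown with independent local randomness. Whether Eq.~\eqref{eq:main} suffices there remains open, and Theorem~3 shows that a proof would have to use the randomness.

The Proposition uses nothing about neurons beyond the intersection of their zero sets. It applies to periodic networks with nonnegative synaptic weights whenever the total weight entering each neuron is at least $d+1$ times its threshold. It also shows that every synchronous, finite-range, monotone automaton on the line, with any finite number of bits per cell and symmetric under the exchange of $0$ and $1$, is driven to the all-ones state by arbitrarily weak independent activations. Indeed, in such an automaton any two zero sets meet. For threshold models of contagion or opinion on periodic populations with links of bounded length, the condition has a simple form. Rare spontaneous adoption takes over whenever no individual's contacts can be divided into $d+1$ groups, each too weak to persuade on its own.

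\end{document}
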